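# On the failure of Hölder stability with respect to finite-dimensional distributions in elliptic optimal control under uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of a random coefficient field is usually described through its finite-dimensional distributions, whereas the known Wasserstein stability estimates in PDE-constrained optimization compare entire realizations. We determine how far these estimates extend to a distance that compares the $k$-point marginals, uniformly in the points and with weights $\lambda^{-k}$, $\lambda>1$. We consider linear-quadratic control of a uniformly elliptic equation with a random symmetric coefficient and a deterministic source. If two laws have distance at most $\delta$ and the coefficient has mean total variation at most $M$ under both, then optimal values and solutions differ by at most $C\exp(-c\log(1/\delta)/\log\log(M/\delta))$. In dimension at least two, a random two-phase medium shows that this bound is optimal up to the two constants. The lower bound requires nondegeneracy conditions, which we verify for a class of box-constrained problems. For these problems no Hölder estimate holds with any exponent, even for two-phase media of uniformly bounded perimeter. Without a bound on the variation there is no uniform modulus of continuity at all.

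## 1 Introduction

The method of probability metrics [15] bounds the change in the optimal value and the solutions of a stochastic program by a distance

$$d_{\mathfrak F}(\mathbb P,\mathbb Q)=\sup_{\phi\in\mathfrak F}\big|\mathbb E_{\mathbb P}[\phi]-\mathbb E_{\mathbb Q}[\phi]\big| \tag{1}$$

between the underlying measures. If $\mathfrak F$ consists of the integrands of the problem, one obtains the minimal information (m.i.) distance. This distance is hard to evaluate, so one bounds it in turn by a distance that refers only to the random input.

Hoffhues, Römisch and Surowiec [9] carried out this program for linear-quadratic problems in Hilbert space. For elliptic control problems whose coefficient is Lipschitz in the random parameter, uniformly in space, they obtain Lipschitz continuity of optimal values and Hölder continuity of solutions in the Wasserstein distance. Lipschitz estimates for the solutions in terms of derivatives of the integrands followed in [14,16]. Wasserstein estimates for the law of the state and for risk functionals are given in [4]. The perturbation theory in [2] allows the supremum norm of the coefficient to be replaced by an integral norm.

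A Wasserstein bound requires a coupling of whole coefficient fields. What is measured in a random medium, however, is typically the joint law of the coefficient at finitely many points. It is therefore natural to ask whether the Hölder stability of [9] persists when only these marginals are close.

The role of *exactly* known marginals is a classical subject in the theory of composites. Correlation functions determine series expansions and bounds for effective coefficients [6,13], and suitable expansions converge geometrically [5]. Two-point statistics alone do not determine a medium [10]. In stochastic optimization, distinct laws with identical moments can lead to very different decisions [3]. Our question concerns conditioning rather than identifiability, since the marginals do determine the law. We are not aware of an earlier sharp modulus of continuity for inexact marginals.

We show that for coefficients of mean total variation at most $M$, the error caused by a perturbation of size $\delta$ of the marginals decays at least exponentially in

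$$\Lambda=\Lambda(\delta,M):=\frac{\log(1/\delta)}{\log\log(M/\delta)},\qquad 0<\delta\le e^{-3},\quad M\ge1. \tag{2}$$

Our main result is that, for nondegenerate problems in dimension at least two, it decays no faster than exponentially in $\Lambda$. Thus the distance in [9] can be weakened to the finite-dimensional distributions, but every Hölder exponent is lost.

Notation is collected in Sect. 2, and the control problem is stated in Sect. 3. Section 4 contains the upper bound. In Sect. 5 we construct a random medium whose anisotropy affects the state but is almost invisible in the marginals. This yields the lower bound in Sect. 6. In Sect. 7 we combine both bounds for box constraints.

## 2 Notation and preliminary results

Let $D\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $H=L^2(D)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $V=H_0^1(D)$, with $\|u\|_V=\|\nabla u\|$. We write $\Delta$ for the Dirichlet Laplacian, $G=(-\Delta)^{-1}$ and $\nabla^*=-\operatorname{div}$. Matrices carry the Frobenius norm $|\cdot|$ and product $A:A'$. Fix $0<\gamma<L$ and set

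$$m=\frac{L+\gamma}2,\qquad q=\frac{L-\gamma}{L+\gamma},\qquad \rho=\frac{1-\sqrt{1-q^2}}{q}=\frac{\sqrt L-\sqrt\gamma}{\sqrt L+\sqrt\gamma}.$$

With the Chebyshev polynomials $T_i$, the series for the Poisson kernel reads

$$\frac1{1-qt}=\frac1{\sqrt{1-q^2}}\Big(1+2\sum_{i\ge1}\rho^iT_i(t)\Big),\qquad |t|\le1. \tag{3}$$

This holds for every $q\in(0,1)$ with the corresponding $\rho$.

Let $\mathbb S$ be the set of symmetric $n\times n$ matrices with spectrum in $[\gamma,L]$. The set $\Omega$ of measurable fields $b:D\to\mathbb S$ is a Polish space under the $L^1$ metric, and $\mathcal P(\Omega)$ denotes its Borel probability measures. Let $\operatorname{var}(b)\in[0,\infty]$ be the sum of the total variations in $D$ of the entries of $b$. We define

$$\mathcal P_M=\{\mathbb P\in\mathcal P(\Omega):\mathbb E_{\mathbb P}[\operatorname{var}(b)]\le M\},\qquad \Omega_M=\{b\in\Omega: b\in\{\gamma I,LI\}\text{ a.e.},\ \operatorname{var}(b)\le M\}.$$

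Thus $\Omega_M$ consists of two-phase media with uniformly bounded perimeter.

Let $\mathfrak F_k$ be the class of functions

$$b\mapsto\int_{D^k}w(x)\,\varphi(b(x_1),\dots,b(x_k))\,dx, \tag{4}$$

where $\|w\|_{L^1(D^k)}\le1$ and $\varphi$ is 1-Lipschitz for the maximum metric on $\mathbb S^k$. The distance $d_k:=d_{\mathfrak F_k}$ is the essential supremum over $x\in D^k$ of the Wasserstein distance between the $k$-point marginals. It is nondecreasing in $k$. We fix any $\lambda>1$ and put

$$d_{\rm fd}(\mathbb P,\mathbb Q)=\sup_{k\ge1}\lambda^{-k}d_k(\mathbb P,\mathbb Q).$$

This is a metric, because the joint moments of the bounded variables $\int_D wb_{ij}\,dx$ determine the law of $b$. If the coefficient is parametrized as in [9, Lemma 2], the functions (4) are equi-Lipschitz in the parameter. Then $d_{\rm fd}$ is bounded by a multiple of the Wasserstein distance used there.

For $b\in\Omega$ and $r\in H$, let $S_br\in V$ be the weak solution of $\nabla^*(b\nabla u)=r$. The operators $S_b$ are self-adjoint on $H$, uniformly bounded from $H$ to $V$, and strongly continuous in $b$. We use Meyers' estimate [12], in the version for Lipschitz domains [8]: there are $p>2$ and $C$, depending only on $D,\gamma,L$, such that

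$$\|\nabla S_br\|_{L^p(D)}\le C\|r\|\qquad(b\in\Omega,\ r\in H). \tag{5}$$

Constants $c,C>0$ may depend on $D,\gamma,L,\lambda$ and the data of the control problem. They never depend on $M$, on the measures, or on the parameters $k,\delta,\tau,\varepsilon,J$ below.

## 3 The optimization problem

Let $\alpha>0$ and $g,u_d\in H$, and let $Z_{\rm ad}\subset H$ be nonempty, closed, bounded and convex. We consider the problem of [9, Sect. 6] with a symmetric coefficient and a deterministic source:

$$v(\mathbb P)=\min_{z\in Z_{\rm ad}}F_{\mathbb P}(z),\qquad F_{\mathbb P}(z)=\frac12\mathbb E_{\mathbb P}\big[\|S_b(z+g)-u_d\|^2\big]+\frac\alpha2\|z\|^2. \tag{6}$$

By strong convexity, it has a unique solution $z_{\mathbb P}$. The m.i. distance is $d_{\rm mi}(\mathbb P,\mathbb Q)=\sup_{Z_{\rm ad}}|F_{\mathbb P}-F_{\mathbb Q}|$, and it bounds $|v(\mathbb P)-v(\mathbb Q)|$. We abbreviate

$$\mathcal E(\mathbb P,\mathbb Q)=d_{\rm mi}(\mathbb P,\mathbb Q)+\|z_{\mathbb P}-z_{\mathbb Q}\|.$$

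**Lemma 1** *Let $\mathbb P,\mathbb Q\in\mathcal P(\Omega)$.*

*(a) $\mathcal E(\mathbb P,\mathbb Q)\le C\max_{j=1,2}\|\mathbb E_{\mathbb P}[S_b^j]-\mathbb E_{\mathbb Q}[S_b^j]\|_{H\to H}$.*

*(b) If $z_{\mathbb P}\pm h\in Z_{\rm ad}$, then $|(\nabla F_{\mathbb Q}(z_{\mathbb P})-\nabla F_{\mathbb P}(z_{\mathbb P}),h)|\le C\|z_{\mathbb P}-z_{\mathbb Q}\|$.*

*Proof* Adding the two variational inequalities gives, as in [14],

$$\alpha\|z_{\mathbb P}-z_{\mathbb Q}\|\le\|\nabla F_{\mathbb Q}(z_{\mathbb P})-\nabla F_{\mathbb P}(z_{\mathbb P})\|.$$

Expanding the square in (6) now proves (a).

In (b), optimality of $z_{\mathbb P}$ gives $(\nabla F_{\mathbb P}(z_{\mathbb P}),h)=0$. Testing the variational inequality for $z_{\mathbb Q}$ with $z_{\mathbb P}\pm h$ gives

$$|(\nabla F_{\mathbb Q}(z_{\mathbb Q}),h)|\le(\nabla F_{\mathbb Q}(z_{\mathbb Q}),z_{\mathbb P}-z_{\mathbb Q}).$$

The claim follows, since $\nabla F_{\mathbb Q}$ is bounded and Lipschitz on $Z_{\rm ad}$, uniformly in $\mathbb Q$. □

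## 4 Quantitative stability

We approximate the solution operator by a polynomial in the coefficient. The geometric rate $\rho$ of this approximation is classical, cf. [5,13]. The new point is the sensitivity to errors in the marginals. The kernels of the polynomial are singular, and we regularize them using two estimates from the Appendix.

**Theorem 1** *For all $M\ge1$, $k\ge1$ and $\mathbb P,\mathbb Q\in\mathcal P_M$,*

$$\mathcal E(\mathbb P,\mathbb Q)\le Ck\rho^k+\big(C(k+\log M)\big)^k\,d_k(\mathbb P,\mathbb Q). \tag{7}$$

*Proof* By Lemma 1(a), it suffices to compare the expectations of $(S_br,r')$ and $(S_br,S_br')$ for $\|r\|,\|r'\|\le1$.

Write $b=m(I-q\mu)$, so that $\mu(x)$ has spectrum in $[-1,1]$. The operators

$$X=G\nabla^*\mu\nabla,\qquad X_\tau=e^{\tau\Delta}Xe^{\tau\Delta}$$

are self-adjoint contractions on $V$, and $S_b=m^{-1}(I-qX)^{-1}G$. Define $S_{b,\tau}$ by replacing $X$ with $X_\tau$. For $u=S_br$ we have

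$$u-S_{b,\tau}r=q(I-qX_\tau)^{-1}\big[(I-e^{\tau\Delta})Xu+e^{\tau\Delta}X(I-e^{\tau\Delta})u\big]$$

and $qXu=u-S_{mI}r$. Proposition 1, applied to $b$ and to $mI$, therefore yields

$$\|S_br-S_{b,\tau}r\|_V\le C(1+\operatorname{var}(b))\,\tau^\kappa .$$

Choose $\tau=e^{-1}(\rho^k/M)^{1/\kappa}$. Replacing $S_b$ by $S_{b,\tau}$ then changes each expectation by at most $C\rho^k$, and $\log(1/\tau)\le C(k+\log M)$.

Next, expand $(I-qX_\tau)^{-1}$ by (3). Each $T_i(X_\tau)$ is a contraction on $V$. Discarding the terms whose Chebyshev indices sum to more than $k$ thus costs at most $C\sum_{j>k}(j+1)\rho^j\le Ck\rho^k$.

The absolute values of the coefficients of $T_i$ sum to at most $3^i$. Apart from a constant, what remains is therefore a linear combination, with coefficients of total size at most $C^k$, of the expressions

$$(X_\tau^jGr,r')\quad\text{and}\quad(X_\tau^iGr,X_\tau^{j-i}Gr'),\qquad 1\le j\le k,\quad 0\le i\le j. \tag{8}$$

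With the operators $R_\tau,\Gamma_\tau$ of Proposition 2,

$$X_\tau^iGr=R_\tau\,\mu\,(\Gamma_\tau\mu)^{i-1}\nabla e^{\tau\Delta}Gr\qquad(i\ge1).$$

In coordinates, each expression (8) is a sum of at most $n^{2j}$ integrals of the form (4) over $D^j$. In each of them $\varphi$ is a product of one entry from each of $\mu(x_1),\dots,\mu(x_j)$, so it is $Cj$-Lipschitz. The weight $w$ does not depend on $b$. By Tonelli's theorem and Proposition 2, $\|w\|_{L^1}\le(C\log(1/\tau))^j$.

The expectations of (8) under $\mathbb P$ and $\mathbb Q$ thus differ by at most $(C\log(1/\tau))^jd_j(\mathbb P,\mathbb Q)$. Since $d_j\le d_k$, this proves (7). □

**Corollary 1** *For every $\rho_1\in(\rho,1)$ there is $C$ such that*

$$\mathcal E(\mathbb P,\mathbb Q)\le C\rho_1^{\Lambda(\delta,M)}$$

*whenever $M\ge1$, $\mathbb P,\mathbb Q\in\mathcal P_M$, $0<\delta\le e^{-3}$ and $d_{\rm fd}(\mathbb P,\mathbb Q)\le\delta$.*

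*Proof* Choose $\theta\in(0,1)$ with $\rho^{1-\theta}<\rho_1$. Put $K=\log(M/\delta)$ and $k=\lfloor(1-\theta)\Lambda\rfloor$. Then $\delta=K^{-\Lambda}$ and $k+\log M\le K$.

Suppose that $k\ge1$ and $K^\theta\ge C\lambda/\rho$, with $C$ from (7). The second term of (7) is then at most

$$(C\lambda K)^kK^{-\Lambda}\le\rho^kK^{(1+\theta)k-\Lambda}\le\rho^k,$$

and the claim follows. Otherwise $\Lambda$ is bounded by a constant, and the trivial bound $\mathcal E\le C$ suffices. □

**Remark 1** For $n=1$ we have $(Xu)'=\mu u'-|D|^{-1}\int_D\mu u'\,dx$, so no regularization is needed. With $\tau=0$, each expression (8) is a sum of at most $2^j$ integrals (4) in at most $j$ points, with $\varphi$ a monomial of degree $j$ in $\mu$ and $\|w\|_{L^1}\le C^j$. Hence $\mathcal E\le Ck\rho^k+C^kd_k$ on all of $\mathcal P(\Omega)$. Taking $k$ to be a small multiple of $\log(1/\delta)$ gives a Hölder estimate. The restriction $n\ge2$ below is therefore necessary.

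## 5 A random two-phase medium

From now on let $n\ge2$. The effect of a fine laminate on the state depends on its direction, but hardly on its width. A fixed pair of points, in contrast, notices the distribution of the direction only if its distance is comparable to the width. We therefore use many laminates with independent random widths.

Laminates of laminates [13], small-inclusion expansions [1] and mixtures with matching moments [11] are standard tools. We prove the quantitative versions that we need.

### 5.1 Construction

Let $M\ge1$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(D,\gamma,L)\le1/2$ is small. Set

$$\sigma=\varepsilon^6,\qquad N=\log(M/\varepsilon),\qquad D_\varepsilon=\{x\in D:\operatorname{dist}(x,\partial D)>2\varepsilon\}\ne\emptyset .$$

Integrals over the unit sphere refer to normalized surface measure. We draw $b$ in three steps.

1. Draw independently and uniformly $a\in\{\gamma,L\}$, $x_0\in D_\varepsilon$, a unit vector $\mathbf e$ and $\vartheta\in[0,\pi]$. Put $t=\cos\vartheta$. Let $B$ be the ball with center $x_0$ and radius $\sigma$, and set $b=aI$ outside $B$. Cut $B$ into the slabs $U_i=\{x\in B:\lfloor(x-x_0)\cdot\mathbf e/(\varepsilon\sigma)\rfloor=i\}$.

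2. Given step 1, draw the following for each slab, all independently:
   - a unit vector $\nu_i$ with density $1+t\,\omega(\nu)$, where $\omega(\nu)=\frac1n-(\nu\cdot\mathbf e)^2$;
   - a width $\ell_i$ such that $\log(\varepsilon^3\sigma/\ell_i)$ is uniform on $[0,N]$;
   - an offset $o_i$, uniform on $[0,1]$.

   The *layers* of $U_i$ are the level sets in $U_i$ of $x\mapsto\lfloor x\cdot\nu_i/\ell_i+o_i\rfloor$.

3. Give every layer an independent fair sign $\chi=\pm1$, and set $b=m(1-q\chi)I$ on it.

There are at most $C/\varepsilon$ slabs. Each has at most $Ce^N\varepsilon^{-3}$ interfaces. Each interface, as well as $\partial B$, has area at most $C\sigma^{n-1}\le C\varepsilon^6$. Hence $\operatorname{var}(b)\le CM\varepsilon$, and $b\in\Omega_M$ if $\varepsilon_0$ is small enough.

### 5.2 The marginals

**Lemma 2** *For all $J,k\ge1$, all $x\in D^k$ and all $\varphi$ with $|\varphi|\le1$,*

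$$\Big|\mathbb E\big[\cos(J\vartheta)\,\varphi(b(x_1),\dots,b(x_k))\,\big|\,a,x_0,\mathbf e\big]\Big|\le\lambda^k(C/N)^J .$$

*Proof* Let $k_i$ of the points lie in $U_i$. Given step 1, values in different slabs are independent. The law of the values in $U_i$ has the form $\pi_i+t\pi_i'$, where $\pi_i$ is a probability measure and $\pi_i'$ is a signed measure. We claim that the total variation norm satisfies

$$\|\pi_i'\|\le\frac{C_0}N\binom{k_i}2,\qquad C_0=C_0(n). \tag{9}$$

To prove (9), let $\nu_i$ be uniformly distributed. Let $\mathcal G$ be the set of pairs of the $k_i$ points that share a layer, and let $\mathcal G_0$ be the set of pairs at distance at most $\ell_i$. Coincident points belong to both sets. Consider a pair at distance $d>0$, and condition on $\ell_i$.

If $d\le\ell_i$, the random offset separates the pair with probability at most $d/\ell_i$. If $d>\ell_i$, sharing a layer requires $|\nu_i\cdot y|<\ell_i/d$ for a fixed unit vector $y$. Since $n\ge2$, this has probability at most $C\ell_i/d$.

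The pair therefore belongs to exactly one of $\mathcal G$ and $\mathcal G_0$ with probability at most

$$\frac CN\int_0^\infty\min\Big\{\frac d\ell,\frac\ell d\Big\}\frac{d\ell}\ell=\frac{2C}N .$$

Averaging a test function bounded by one over the signs gives a function $\Psi(\mathcal G)$ with $|\Psi|\le1$. Extend $\Psi$ by zero to sets of pairs that do not come from a partition. The integral of the test function against $\pi_i'$ equals $\mathbb E[\Psi(\mathcal G)\omega(\nu_i)]$. Moreover, $\mathbb E[\Psi(\mathcal G_0)\omega(\nu_i)]=0$, because $\mathcal G_0$ is independent of $\nu_i$ and $\omega$ has mean zero. As $|\omega|\le1$, we obtain $\|\pi_i'\|\le2\operatorname{Prob}(\mathcal G\ne\mathcal G_0)$. A union bound gives (9).

Now expand $\bigotimes_i(\pi_i+t\pi_i')$ in powers of $t=\cos\vartheta$. Powers below $J$ are orthogonal to $\cos(J\vartheta)$. Put $\theta=C_0/((\lambda-1)^2N)$. If $\theta\le1$, the conditional expectation is bounded in absolute value by

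$$\sum_{|\mathcal I|\ge J}\ \prod_{i\in\mathcal I}\frac{C_0}N\binom{k_i}2\le\theta^J\prod_i\Big(1+(\lambda-1)^2\binom{k_i}2\Big)\le\theta^J\lambda^k,$$

where $\mathcal I$ runs over sets of slabs. If $\theta>1$, the same final bound is trivial. □

### 5.3 The effect on the state

In this subsection we condition on step 1, so $\mathbb E$ refers to steps 2 and 3. Define

$$s=\int\frac{1+t\,\omega(\nu)}{1-q^2(\nu\cdot\mathbf e)^2}\,d\nu=s_0-s_1t .$$

Here $s\ge1$. Also $s_1>0$, since it is the covariance of $(\nu\cdot\mathbf e)^2$ with a strictly increasing function of that variable. Let $A^*$ be the symmetric matrix with eigenvalue $a_1$ on $\mathbb R\mathbf e$ and $a_2$ on $\mathbf e^\perp$, where

$$a_1=\frac ms,\qquad a_2=m\,\frac{n-2+(1-q^2)s}{n-1}.$$

The polarization matrix of a ball with coefficient $A^*$ in the background $aI$ is

$$Y=na(A^*-aI)(A^*+(n-1)aI)^{-1}=y_2I+(y_1-y_2)\,\mathbf e\otimes\mathbf e,\qquad y_j=na-\frac{n^2a^2}{a_j+(n-1)a}. \tag{10}$$

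Up to additive constants, $y_1$ and $-y_2$ both have the form $c'/(s+c'')$ with $c',c''>0$. Since $s_0>s_1>0$, each such function is a positive multiple of $1/(1-q't)$ for some $q'\in(0,1)$. By (3), there is $\beta=\beta(n,\gamma,L)\in(0,1/e]$ such that

$$\widehat y_{a,J}:=\frac1\pi\int_0^\pi(y_1-y_2)\cos(J\vartheta)\,d\vartheta\ge\beta^J\qquad(J\ge1,\ a\in\{\gamma,L\}). \tag{11}$$

We next show that $Y$ describes the random inclusion up to a power of $\varepsilon$.

**Lemma 3** *Let $U\subset B$ be open and convex, let $\nu$ be a unit vector, and let $0<\theta\le1$. Let $\mathfrak s$ be a step function on $\mathbb R$ whose steps are fixed intervals of length at most $\theta\sigma$, and whose values are independent, centered and bounded by $C$. Then there is a random $u\in H_0^1(U)$ with*

$$\mathbb E\|1_U\,\mathfrak s(x\cdot\nu)\,\nu-\nabla u\|^2\le C\sqrt\theta\,|B| .$$

*For $y\perp\nu$ with $|y|\le C$, the field $1_U\,\mathfrak s(x\cdot\nu)\,y$ is approximated to the same accuracy by a field that is divergence-free in $\mathbb R^n$, vanishes outside $U$ and has integral zero.*

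*Proof* Put $d=\sqrt\theta\,\sigma$, and let $Z$ be the primitive of $\mathfrak s$ that vanishes at $x_0\cdot\nu$. By independence, $\mathbb E[Z(x\cdot\nu)^2]\le Cd^2$ on $B$. Take

$$u(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus U)/d\}\,Z(x\cdot\nu).$$

The error is supported in the inner $d$-neighborhood of $\partial U$, where its mean square is at most $C$. By convexity, this neighborhood has volume at most $Cd\sigma^{n-1}$. This proves the first claim. For the second, multiply $\nabla u$ by the skew-symmetric matrix $y\otimes\nu-\nu\otimes y$, which maps $\nu$ to $y$. □

For $E\in L^2(B)^n$, let $u_E\in V$ solve $\nabla^*(b\nabla u_E)=-\nabla^*(1_B(b-aI)E)$. Define

$$\mathcal T_b(E,E')=\int_B(b-aI)(E+\nabla u_E)\cdot E'\,dx .$$

The energy estimate gives $|\mathcal T_b(E,E')|\le C\|E\|_{L^2(B)}\|E'\|_{L^2(B)}$.

**Lemma 4** *For constant unit vectors $\xi_0$ and $\xi'$,*

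$$\mathbb E\,\big|\,|B|^{-1}\mathcal T_b(\xi_0,\xi')-Y\xi_0\cdot\xi'\big|\le C\varepsilon^{1/4}.$$

*Proof* We build an approximate solution on each of the three scales.

*The ball.* Let $\xi=na(A^*+(n-1)aI)^{-1}\xi_0$, so that $Y\xi_0=(A^*-aI)\xi$. Put

$$u_0(x)=(\xi-\xi_0)\cdot(x-x_0)\,\min\{1,\sigma^n|x-x_0|^{-n}\}.$$

Let $j_0=A^*\xi$ in $B$ and $j_0=a(\xi_0+\nabla u_0)$ outside $B$. The function $u_0$ is harmonic outside $B$. The normal components of $j_0$ agree on $\partial B$, because $a(\xi_0-(n-1)(\xi-\xi_0))=A^*\xi$. Thus $j_0$ is divergence-free.

*The slabs.* Let $A(\nu)=m(I-q^2\nu\otimes\nu)$ and

$$\phi(\nu)=\frac{\mathbf e\cdot(A^*-A(\nu))\xi}{\mathbf e\cdot A(\nu)\mathbf e},\qquad \zeta(\nu)=A(\nu)(\xi+\phi(\nu)\mathbf e)-A^*\xi .$$

Both functions are bounded, and $\zeta\perp\mathbf e$. We check that $\phi(\nu_i)$ and $\zeta(\nu_i)$ are centered. By linearity it suffices to treat $\xi=\mathbf e$ and $\xi\perp\mathbf e$. Write $\nu=\nu_e\mathbf e+\nu'$ with $\nu'\perp\mathbf e$, and put $d_\nu=1-q^2\nu_e^2$. Then

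$$\begin{aligned}
\xi=\mathbf e:&\qquad\phi=\frac1{s\,d_\nu}-1, &&\zeta=-mq^2(1+\phi)\,\nu_e\,\nu',\\
\xi\perp\mathbf e:&\qquad\phi=\frac{q^2\nu_e\,(\nu'\cdot\xi)}{d_\nu}, &&\zeta=(m-a_2)\xi-\frac{mq^2(\nu'\cdot\xi)}{d_\nu}\,\nu'.
\end{aligned}$$

Given $\nu_e$, the vector $\nu'$ is centered, and its covariance is $(1-\nu_e^2)/(n-1)$ times the identity on $\mathbf e^\perp$. Moreover,

$$\mathbb E[1/d_\nu]=s,\qquad \mathbb E[q^2(1-\nu_e^2)/d_\nu]=1-(1-q^2)s=(n-1)(m-a_2)/m .$$

Hence all four means vanish.

*The layers.* On $U_i$ put $\xi^{(i)}=\xi+\phi(\nu_i)\mathbf e$ and

$$E_1=\phi(\nu_i)\mathbf e+q\chi\,(\xi^{(i)}\cdot\nu_i)\nu_i,\qquad j_1=\zeta(\nu_i)-mq\chi\,\big(\xi^{(i)}-(\xi^{(i)}\cdot\nu_i)\nu_i\big).$$

Extend both fields by zero. Since $\chi^2=1$, multiplying out gives

$$b(\xi_0+\nabla u_0+E_1)=j_0+j_1\quad\text{in }D. \tag{12}$$

Apply Lemma 3 to the first summands of $E_1$ and $j_1$ with $U=B$, direction $\mathbf e$ and $\theta=\varepsilon$, expanding $\zeta$ in a basis of $\mathbf e^\perp$. Apply it to the second summands conditionally on step 2, in the interior of each slab, with direction $\nu_i$ and $\theta=\varepsilon^3$. These last errors have disjoint supports, and there are at most $C/\varepsilon$ slabs. We obtain $u_1\in H_0^1(B)$ and a divergence-free field $\tilde j_1$, vanishing outside $B$ and with integral zero, such that

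$$\mathbb E\|E_1-\nabla u_1\|^2+\mathbb E\|j_1-\tilde j_1\|^2\le C\varepsilon^{1/2}|B| .$$

*Comparison.* Cut off $u_0$ between the radii $\varepsilon$ and $2\varepsilon$ around $x_0$. This gives $\tilde u_0\in V$ with

$$\|\nabla(\tilde u_0-u_0)\|^2\le C\sigma^{2n}\varepsilon^{-n}\le C\varepsilon|B|.$$

By (12), the function $\tilde u=\tilde u_0+u_1$ satisfies

$$b(\xi_0+\nabla\tilde u)=j_0+\tilde j_1+\mathcal R,\qquad\mathbb E\|\mathcal R\|^2\le C\varepsilon^{1/2}|B| .$$

The field $b(\xi_0+\nabla u_{\xi_0})$ is divergence-free in $D$. Testing with $\tilde u-u_{\xi_0}$ therefore gives $\gamma\|\tilde u-u_{\xi_0}\|_V\le\|\mathcal R\|$. Finally, $\xi_0+\nabla\tilde u=\xi+\nabla u_1$ in $B$, so

$$\int_B(b-aI)(\xi_0+\nabla\tilde u)\,dx=|B|\,Y\xi_0+\int_B\mathcal R\,dx .$$

The Cauchy–Schwarz inequality completes the proof. □

Both the objective and its directional derivatives can be expressed through the functional

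$$\Phi(b)=(S_br_1,S_br_2)-(S_br_2,r_3),\qquad r_1,r_2,r_3\in H. \tag{13}$$

We associate with it the matrix fields $W_a=a^{-1}W'-W''$, where

$$W'=\nabla Gr_1\otimes\nabla G^2r_2+\nabla Gr_2\otimes\nabla G^2r_1,\qquad W''=\nabla Gr_2\otimes\nabla Gr_3 .$$

**Lemma 5** *If $\|r_1\|,\|r_2\|,\|r_3\|\le C$, then for all $a,\mathbf e,\vartheta$,*

$$\int_{D_\varepsilon}\mathbb E\,\Big|\frac{\Phi(b)-\Phi(aI)}{|B|}+a^{-2}\,Y:W_a(x_0)\Big|\,dx_0\le C\varepsilon^{1/4}.$$

*Proof* Put $S'=S_b-a^{-1}G$. Then $S'r=a^{-1}u_{\nabla Gr}$, and testing the equation for this function with $Gr'$ gives

$$(S'r,r')=-a^{-2}\,\mathcal T_b(\nabla Gr,\nabla Gr')\qquad(r,r'\in H). \tag{14}$$

Furthermore,

$$\Phi(b)-\Phi(aI)=(S'r_1,a^{-1}Gr_2)+(S'r_2,a^{-1}Gr_1-r_3)+(S'r_1,S'r_2). \tag{15}$$

Let $E=\nabla Gr$ with $\|r\|\le1$. By interior regularity, $E$ agrees on $\{x\in D:\operatorname{dist}(x,\partial D)>\varepsilon\}$ with a field of norm at most $C/\varepsilon$ in $H^1(\mathbb R^n)^n$. Fubini's theorem and the $H^1$ translation estimate give

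$$\int_{D_\varepsilon}\|E\|_{L^2(B)}^2\,dx_0\le C|B|,\qquad\int_{D_\varepsilon}\|E-E(x_0)\|_{L^2(B)}^2\,dx_0\le C|B|\,\sigma^2/\varepsilon^2 . \tag{16}$$

The embedding $H^1\subset L^{2n/(n-1)}$ also gives $\|E\|_{L^2(B)}\le C\sigma^{1/2}/\varepsilon=C\varepsilon^2$.

Using this last bound for the second argument in (14), we find $\|S'r\|\le C\varepsilon^2\|\nabla Gr\|_{L^2(B)}$. By (16), the third term in (15) therefore contributes at most $C\varepsilon^4$ to the integral in the lemma.

In the other two terms, use (14) and replace both gradients by their values at $x_0$. By (16) and the Cauchy–Schwarz inequality, this costs at most $C\sigma/\varepsilon$. Lemma 4 then yields the assertion. □

## 6 Lower bounds

Some nondegeneracy is necessary, as the case of a singleton $Z_{\rm ad}$ shows. We measure it by

$$\eta_v(\mathbb P)=\|G(z_{\mathbb P}+g)\|,\qquad \eta_z(\mathbb P)=\sup\Big\{\int_D|\nabla Gh|\,|\nabla Gu_d|\,dx:\ z_{\mathbb P}\pm h\in Z_{\rm ad}\Big\}.$$

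**Remark 2** We have $\eta_v(\mathbb P)>0$ unless $z_{\mathbb P}=-g$. If $u_d\ne0$ a.e., then $\nabla Gu_d\neq0$ a.e., because the derivatives of an $H^1_{\rm loc}$ function vanish a.e. on its zero set. In that case $\eta_z(\mathbb P)>0$ whenever $z_{\mathbb P}$ is not an extreme point of $Z_{\rm ad}$.

**Theorem 2** *Let $n\ge2$. There are a number $\rho_0=\rho_0(n,\gamma,L)\in(0,1)$ and, for each $M\ge1$, a probability measure $\mathbb P_M^*$ concentrated on $\Omega_M$ and depending only on $D,\gamma,L,M$, with the following property.*

*For every $\eta\in(0,1]$ there is $c>0$ such that, for all $M\ge1$, all $0<\delta\le e^{-3}$ and all $\mathbb P\in\mathcal P(\Omega)$ with $\mathbb P\ge\eta\,\mathbb P_M^*$:*

*(a) If $\eta_v(\mathbb P)\ge\eta$, there is a probability measure $\mathbb Q\le2\mathbb P$ with*

$$d_{\rm fd}(\mathbb P,\mathbb Q)\le\delta\quad\text{and}\quad v(\mathbb P)-v(\mathbb Q)\ge c\,\rho_0^{\Lambda(\delta,M)}.$$

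*(b) If $\eta_z(\mathbb P)\ge\eta$, there is a probability measure $\mathbb Q\le2\mathbb P$ with*

$$d_{\rm fd}(\mathbb P,\mathbb Q)\le\delta\quad\text{and}\quad\|z_{\mathbb P}-z_{\mathbb Q}\|\ge c\,\rho_0^{\Lambda(\delta,M)}.$$

*Proof* In this proof constants may also depend on $\eta$. Take $\beta$ from (11), and let $J_0\ge1$ be minimal with $\beta^{8J_0}\le\varepsilon_0$. For $J\ge J_0$, let $\mathbb L_J$ be the law of the medium of Sect. 5.1 with $\varepsilon=\beta^{8J}$. Set

$$\mathbb P_M^*=\sum_{J\ge J_0}2^{J_0-J-1}\,\mathbb L_J .$$

*Choice of the functional.* In case (a), take $r_1=r_2=z_{\mathbb P}+g$ and $r_3=2u_d$ in (13). For every $\mathbb Q$,

$$v(\mathbb P)-v(\mathbb Q)\ge F_{\mathbb P}(z_{\mathbb P})-F_{\mathbb Q}(z_{\mathbb P})=\tfrac12\big(\mathbb E_{\mathbb P}[\Phi]-\mathbb E_{\mathbb Q}[\Phi]\big). \tag{17}$$

In case (b), choose $h$ for which the integral defining $\eta_z(\mathbb P)$ is at least $\eta/2$. Take $r_1=z_{\mathbb P}+g$, $r_2=h$ and $r_3=u_d$. By Lemma 1(b),

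$$\|z_{\mathbb P}-z_{\mathbb Q}\|\ge c\,\big|\mathbb E_{\mathbb P}[\Phi]-\mathbb E_{\mathbb Q}[\Phi]\big|. \tag{18}$$

Let $W^\circ$ denote the trace-free symmetric part of a matrix $W$. Since $n\ge2$,

$$|(\xi\otimes\xi')^\circ|^2=\tfrac12|\xi|^2|\xi'|^2+\big(\tfrac12-\tfrac1n\big)(\xi\cdot\xi')^2\ge\tfrac12|\xi|^2|\xi'|^2 .$$

In case (a) this gives

$$\|(W')^\circ\|_{L^1(D)}\ge\int_D\nabla Gr_1\cdot\nabla G^2r_1\,dx=\|Gr_1\|^2\ge\eta^2.$$

In case (b) it gives $\|(W'')^\circ\|_{L^1(D)}\ge\eta/4$.

Both $W'$ and $W''$ are linear combinations of $W_\gamma$ and $W_L$ with fixed coefficients. By (5), the $L^1$ norm of $W_a$ on $D\setminus D_\varepsilon$ is at most $C\varepsilon^{1-2/p}$. Hence there is $J_1\ge J_0$, independent of $M$, $\delta$ and $\mathbb P$, such that

$$\|W_\gamma^\circ\|_{L^1(D_\varepsilon)}+\|W_L^\circ\|_{L^1(D_\varepsilon)}\ge c\qquad(J\ge J_1). \tag{19}$$

*The perturbation.* On the probability space that defines $\mathbb L_J$, let

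$$\psi=\frac{\mathbf e\cdot W_a^\circ(x_0)\,\mathbf e}{|W_a^\circ(x_0)|},$$

with $\psi=0$ where the denominator vanishes. Define a signed measure on $\Omega$ by

$$\Sigma(\mathcal A)=\mathbb E[\cos(J\vartheta)\,\psi\,1_{\mathcal A}(b)].$$

Since $|\psi|\le1$, we have $|\Sigma|\le\mathbb L_J$. Since $\vartheta$ is independent of $(a,x_0,\mathbf e)$, we have $\Sigma(\Omega)=0$. As $\eta2^{-J}\mathbb L_J\le\mathbb P$, the measure

$$\mathbb Q=\mathbb P+\eta\,2^{-J}\,\Sigma$$

is a probability measure with $\mathbb Q\le2\mathbb P$.

The function $\psi$ has mean zero in $\mathbf e$. For trace-free symmetric $W$ one has $\int(\mathbf e\cdot W\mathbf e)^2d\mathbf e=2|W|^2/(n(n+2))$. Thus (10) gives

$$\int\psi\;Y:W_a(x_0)\,d\mathbf e=\frac{2(y_1-y_2)}{n(n+2)}\,|W_a^\circ(x_0)| .$$

Also $\mathbb E[\cos(J\vartheta)\,\psi\,\Phi(aI)]=0$. Lemma 5, with $\varepsilon^{1/4}=\beta^{2J}$, now yields

$$-\int\Phi\,d\Sigma\ge\frac{|B|}{|D_\varepsilon|}\Big(\frac1{n(n+2)}\sum_{a\in\{\gamma,L\}}a^{-2}\,\widehat y_{a,J}\,\|W_a^\circ\|_{L^1(D_\varepsilon)}-C\beta^{2J}\Big).$$

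We insert (11), (19) and $\sigma=\beta^{48J}$. After enlarging $J_1$, we obtain

$$\mathbb E_{\mathbb P}[\Phi]-\mathbb E_{\mathbb Q}[\Phi]\ge c\,\big(\beta^{48n+1}/2\big)^J\qquad(J\ge J_1). \tag{20}$$

*The distance.* After subtracting a constant, every $\varphi$ in (4) is bounded by $\sqrt n\,L$. Lemma 2 and Fubini's theorem therefore give

$$d_{\rm fd}(\mathbb P,\mathbb Q)\le(C_1/N)^J,\qquad N=\log M+8J\log(1/\beta)\ge\log M+J .$$

Enlarge $J_1$ so that $2\sqrt{J_1}\ge C_1$, and choose $J=J_1+\lceil4\Lambda\rceil$. With $K=\log(M/\delta)\ge3$ we have

$$N\ge J_1+\Lambda+\log M\ge J_1+\frac K{\log K}\ge J_1+\sqrt K\ge C_1K^{1/4}.$$

Consequently $d_{\rm fd}(\mathbb P,\mathbb Q)\le K^{-J/4}\le K^{-\Lambda}=\delta$. Combining (20) with (17) or (18) proves the theorem with $\rho_0=(\beta^{48n+1}/2)^4$. □

**Remark 3** Lemma 2 is a total variation estimate that holds at every tuple of points. Theorem 2 therefore remains true if the marginals are compared in total variation rather than in the Wasserstein distance.

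## 7 An application to box constraints

We now verify the nondegeneracy conditions, uniformly in the measure, for the type of feasible set used in [9, Sect. 7]. Assume that

$$n\ge2,\qquad g=0,\qquad u_d\ne0\text{ a.e.},\qquad Z_{\rm ad}=\{z\in H:\underline a\le z\le\overline a\text{ a.e.}\}, \tag{21}$$

with constants $\underline a<0<\overline a$.

**Lemma 6** *Under (21), $\eta_v$ and $\eta_z$ are bounded away from zero on $\mathcal P(\Omega)$.*

*Proof* It suffices to show that every sequence $\{\mathbb P_l\}$ has a subsequence along which both quantities have a positive lower limit. Let $z_l=z_{\mathbb P_l}$ and $w_l=\mathbb E_{\mathbb P_l}[S_bu_d]$. With $\Pi$ denoting pointwise truncation to $[\underline a,\overline a]$, the optimality condition reads

$$z_l=\Pi\big(\alpha^{-1}(w_l-\mathbb E_{\mathbb P_l}[S_b^2z_l])\big).$$

Hence $z_l$ and $w_l$ are bounded in $V$. Along a subsequence they converge in $H$ to some $z,w\in V$.

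We have $(w_l,u_d)\ge L^{-1}(Gu_d,u_d)>0$, so $w\ne0$. If $z$ were zero, the optimality condition would give $\Pi(w/\alpha)=0$ and thus $w=0$. Therefore $\eta_v(\mathbb P_l)\to\|Gz\|>0$.

The functions $h_l=\min\{z_l-\underline a,\overline a-z_l\}$ satisfy $z_l\pm h_l\in Z_{\rm ad}$. They converge in $H$ to $h=\min\{z-\underline a,\overline a-z\}$. This limit belongs to $H^1(D)$ and has a positive trace, so $h\ne0$. By Remark 2,

$$\liminf_l\eta_z(\mathbb P_l)\ge\int_D|\nabla Gh|\,|\nabla Gu_d|\,dx>0. \qquad\square$$

Let $\operatorname{mod}_v(\delta,M)$ and $\operatorname{mod}_z(\delta,M)$ be the suprema of $|v(\mathbb P)-v(\mathbb Q)|$ and $\|z_{\mathbb P}-z_{\mathbb Q}\|$, respectively, over all $\mathbb P,\mathbb Q\in\mathcal P_M$ with $d_{\rm fd}(\mathbb P,\mathbb Q)\le\delta$.

**Theorem 3** *Assume (21), and let $\rho_1\in(\rho,1)$.*

*(a) There are $c,C>0$ such that, for all $M\ge1$ and $0<\delta\le e^{-3}$,*

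$$c\,\rho_0^{\Lambda(\delta,M)}\le\operatorname{mod}_v(\delta,M),\ \operatorname{mod}_z(\delta,M)\le C\rho_1^{\Lambda(\delta,M)} .$$

*(b) Fix $M\ge1$. For every $\mathbb P$ in a subset of $\mathcal P(\Omega_M)$ that is dense in total variation, and for every $\theta>0$,*

$$\limsup_{\mathbb Q\to\mathbb P}\frac{|v(\mathbb P)-v(\mathbb Q)|}{d_{\rm fd}(\mathbb P,\mathbb Q)^\theta}=\limsup_{\mathbb Q\to\mathbb P}\frac{\|z_{\mathbb P}-z_{\mathbb Q}\|}{d_{\rm fd}(\mathbb P,\mathbb Q)^\theta}=\infty,$$

*where $\mathbb Q\in\mathcal P(\Omega_M)$ tends to $\mathbb P$ in $d_{\rm fd}$.*

*(c) There are laws $\mathbb P_l,\mathbb Q_l$ of two-phase media such that $d_k(\mathbb P_l,\mathbb Q_l)\to0$ for every $k$, while $\inf_l\|z_{\mathbb P_l}-z_{\mathbb Q_l}\|>0$. The same statement holds for the optimal values.*

*Proof* Part (a) follows from Corollary 1, Lemma 6 and Theorem 2 with $\mathbb P=\mathbb P_M^*$. Here $\mathbb Q\le2\mathbb P$ ensures that $\mathbb Q$ is concentrated on $\Omega_M$.

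For (b), apply Theorem 2 to the measures $(1-\eta)\mathbb P_0+\eta\,\mathbb P_M^*$, with $\mathbb P_0\in\mathcal P(\Omega_M)$ and small $\eta>0$. For fixed $M$ we have $\Lambda=o(\log(1/\delta))$, so $\rho_0^\Lambda/\delta^\theta\to\infty$ as $\delta\to0$.

For (c), let $\delta_l\to0$ and choose $M_l$ so large that $\Lambda(\delta_l,M_l)\le1$. Apply Theorem 2 with $\mathbb P_l=\mathbb P^*_{M_l}$. Its constant does not depend on $M_l$. □

## 8 Conclusion

Quantitative stability for linear-quadratic elliptic control survives the passage from Wasserstein distances to finite-dimensional distributions, provided the coefficient has bounded mean variation. For nondegenerate problems in dimension at least two, however, it is no longer of Hölder type. Under (21) and for fixed $M$, Theorem 3 shows that guaranteeing a small error $\epsilon$ requires, and is achieved by, a tolerance $\epsilon^{\Theta(\log\log(1/\epsilon))}$ in $d_{\rm fd}$.

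We have determined the exponent of the modulus only up to a constant factor, since the bases $\rho_0$ and $\rho$ differ. The optimal base remains open. It is also open whether the lower bound persists for stationary media, as our example is not stationary.

## A Results from regularity theory

Both estimates below use standard techniques. We include proofs because we need their uniformity in $b$ and $\tau$ on a Lipschitz domain.

**Proposition 1** *There is $\kappa>0$ such that, for all $b\in\Omega$ with $\operatorname{var}(b)<\infty$, all $r\in H$ and $0<\tau\le1$,*

$$\|(I-e^{\tau\Delta})S_br\|_V\le C(1+\operatorname{var}(b))\,\tau^\kappa\|r\| .$$

*Proof* Let $\|r\|\le1$, and extend $u=S_br$ by zero. Put $\epsilon=\tau^{1/4}$, $d=\sqrt\epsilon$ and $\theta=1-2/p$, with $p$ from (5). For $|y|\le\epsilon$, denote translation by a subscript and let $w=u_y-u$.

Choose a cutoff $0\le\chi\le1$ with $|\nabla\chi|\le1/d$ that vanishes where $\operatorname{dist}(\cdot,\mathbb R^n\setminus D)\le2d$ and equals one where this distance is at least $3d$. Testing the equations for $u_y$ and $u$ with $\chi^2w$ gives

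$$\int\chi^2b_y\nabla w\cdot\nabla w=\int\chi^2(r_y-r)w-\int\chi^2(b_y-b)\nabla u\cdot\nabla w-2\int\chi w\,(b_y\nabla u_y-b\nabla u)\cdot\nabla\chi .$$

We have $\|w\|\le C\epsilon$ and $\|\chi(b_y-b)\|_{L^1}\le\epsilon\operatorname{var}(b)$. By (5) and Hölder's inequality, the right-hand side is at most $C(\epsilon+(\epsilon\operatorname{var}(b))^\theta+\epsilon/d)$.

The field $(1-\chi)\nabla w$ is supported in a set of measure at most $Cd$. By (5), its squared $L^2$ norm is at most $Cd^\theta$. Hence

$$\|\nabla u_y-\nabla u\|_{L^2(\mathbb R^n)}\le C(1+\operatorname{var}(b))\,\epsilon^{\theta/4}.$$

Let $E$ be a mollification of $\nabla u$ at scale $\epsilon$. Then $\|\nabla u-E\|$ obeys the same bound, and $\|\nabla^*E\|\le C/\epsilon$. Since $u=G\nabla^*\nabla u$, the spectral theorem yields

$$\|(I-e^{\tau\Delta})u\|_V\le\|\nabla u-E\|+\sqrt\tau\,\|\nabla^*E\| .$$

The claim follows with $\kappa=\theta/16$. □

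For an integral operator $K$ with a matrix-valued kernel, let $\|K\|_{\rm abs}$ be the norm on $H$ of the operator with kernel $|K(x,y)|$. This norm is submultiplicative, invariant under adjoints, and bounded by the Hilbert–Schmidt norm. The weighted estimate in the next proof is of the type used in [7].

**Proposition 2** *For $0<\tau\le1/e$, the operators $R_\tau=Ge^{\tau\Delta}\nabla^*$ and $\Gamma_\tau=\nabla Ge^{2\tau\Delta}\nabla^*$ are integral operators with*

$$\|R_\tau\|_{\rm abs}\le C,\qquad\|\Gamma_\tau\|_{\rm abs}\le C\log(1/\tau).$$

*Proof* Let $p_t(x,y)$ be the Dirichlet heat kernel. The operator $K_t=\nabla e^{t\Delta}$ has kernel $\nabla_xp_t(x,y)$. Fix $y$ and put $u=p_t(\cdot,y)\in V$. The maximum principle and the spectral theorem give

$$0\le u\le(4\pi t)^{-n/2}e^{-|x-y|^2/(4t)},\qquad\|\Delta u\|\le Ct^{-1}\|p_{t/2}(\cdot,y)\|\le Ct^{-1-n/4}.$$

The weight $w(x,y)=(1+|x-y|^2/t)^n$ satisfies $|\Delta_xw|\le Cw/t$. Therefore

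$$\int_Dw|\nabla u|^2dx=-\int_Dwu\,\Delta u\,dx+\frac12\int_Du^2\Delta_xw\,dx\le Ct^{-1-n/2}.$$

Since $\int w^{-1}dy\le Ct^{n/2}$, the Cauchy–Schwarz inequality gives, for $\phi\in H$,

$$\int_D\Big(\int_D|\nabla_xp_t|\,|\phi(y)|\,dy\Big)^2dx\le Ct^{n/2}\int_D\int_Dw\,|\nabla_xp_t|^2\phi(y)^2\,dx\,dy\le\frac Ct\|\phi\|^2 .$$

Thus $\|K_t\|_{\rm abs}\le Ct^{-1/2}$. The weighted estimate also shows that $K_1$ is Hilbert–Schmidt. For $t\ge1$ we have $K_t=K_1e^{(t-1)\Delta}$, and hence $\|K_t\|_{\rm abs}\le Ce^{-ct}$. It remains to insert these bounds into

$$R_\tau=\int_\tau^\infty K_t^*\,dt,\qquad\Gamma_\tau=2\int_\tau^\infty K_tK_t^*\,dt. \qquad\square$$
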